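\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Online Safe Navigation at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an agent that seeks the minimum of an unknown convex potential in an unknown free space. It has noisy readings of the potential, of its gradient, and of the range and bearing to the nearest obstacle. Stochastic artificial potentials bring the agent near the minimum when the potential and the obstacles are strongly convex and satisfy a curvature condition. We show that an agent with memory needs none of these conditions. If the readings are unbiased and the range is known within a constant factor, then in every bounded connected free space containing the minimizer the agent avoids collisions and converges to the exact minimizer with probability one. We also determine how long navigation takes. Stopping with probability $1-\delta$ at a point that is $\varepsilon$-optimal in the region swept by a ball of fixed radius takes on the order of $\Psi_n(\varepsilon)\log(1/\delta)$ steps when $\delta\le\varepsilon$. Here $\Psi_n(\varepsilon)$ is $\varepsilon^{-2}$ in the plane, $\varepsilon^{-2}\log(1/\varepsilon)$ in dimension three, and $\varepsilon^{-(n+1)/2}$ in dimension $n\ge4$. The upper bound allows for a small arbitrary bias and for noise that persists at the obstacles. The lower bound holds for every policy, even with one known spherical obstacle.
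\end{abstract}

\section{Introduction}

A robot that measures the gradient of a convex potential can reach its minimum by descent, as long as nothing stands in the way. Artificial potentials extend this idea to cluttered spaces by adding terms that repel the robot from the obstacles \cite{khatib,kr}. These terms may create local minima. For convex objectives and convex obstacles, a Rimon-Koditschek potential is free of them when the obstacles are sufficiently curved relative to the level sets of the objective \cite{pkr}. Paternain and Ribeiro \cite{pr} carried this result over to noisy local measurements. Under the same curvature condition, and a regularity assumption on the bias of the estimate, their main theorem asserts collision avoidance and almost sure convergence to a point near the minimum. It gives no bound on the time needed. A variant that uses only values of the potential is studied in \cite{angelico}.

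With exact measurements the curvature condition has since been removed in several settings. These include quadratic potentials among ellipsoids \cite{kumar} and known targets among convex obstacles \cite{sawant}. In the plane, bug algorithms handle nonconvex obstacles \cite{ls}, also when the goal is sensed only through an intensity \cite{tl}. The most general result that we know of is due to Elamvazhuthi \cite{ela}. It gives a diffusion that converges almost surely to the minimum of a smooth strongly convex function in any bounded, connected, smooth domain. That diffusion uses exact gradients and is confined by reflection at the boundary, and no rate is given.

Finite time guarantees under noise are available in safe optimization. The barrier method of \cite{usmanova} uses $O(\varepsilon^{-7})$ noisy first order measurements to find an approximate Karush-Kuhn-Tucker point of a nonconvex problem, but such a point may lie behind an obstacle. The method of \cite{sui} optimizes globally over a safely reachable set, assuming a kernel model for the objective. Minimax rates are known for stochastic convex optimization without obstacles, where the cost is of order $\varepsilon^{-2}$ \cite{agarwal}, and for global optimization of smooth functions from noisy values \cite{wang}. To our knowledge, the corresponding rate for navigation was not known.

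In this work we solve the problem of \cite{pr} without its geometric hypotheses and determine this rate. The potential is convex and Lipschitz, and the free space is open and connected (Section \ref{sec_problem}). The readings are noisy and possibly biased, and they do not include curvature (Section \ref{sec_sensor}). We give a policy that, with probability $1-\delta$, avoids collisions and stops at a globally $\varepsilon$-optimal point of the region swept by a ball of given radius. It takes $O(\Psi_n(\varepsilon)\log\frac1{\varepsilon\delta})$ steps (Theorem \ref{thm_time}, Section \ref{sec_time}), where
\begin{equation}\label{eq_psi}
\Psi_n(\varepsilon)=
\begin{cases}
\varepsilon^{-2}, & n=2,\\
\varepsilon^{-2}\log(1/\varepsilon), & n=3,\\
\varepsilon^{-(n+1)/2}, & n\ge4.
\end{cases}
\end{equation}
If the range is always known within a constant factor, then safety and exact convergence hold with probability one (Theorem \ref{thm_as}, Section \ref{sec_as}). For the well conditioned potentials of \cite{pr} the time drops to $O(\varepsilon^{-1}\log\frac1\delta)$, however close the goal is to an obstacle (Section \ref{sec_well}). Finally, every policy needs $\Omega(\Psi_n(\varepsilon)\log\frac1\delta)$ steps in the worst case (Theorem \ref{thm_lower}, Section \ref{sec_lower}). The dimension is fixed throughout. Unlike the update in \cite{pr}, our policies store maps and are not reactive.

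Several ingredients of the proofs are borrowed. Approximating a boundary to accuracy $\varepsilon$ with a $\sqrt\varepsilon$-net of points and normals goes back to Dudley \cite{dudley}, and we count the net with Minty's parametrization of monotone sets \cite{minty}. That derivative data can speed up nonparametric estimation is shown in \cite{hall}. The error of values recovered from noisy differences is governed by effective resistance \cite{barooah}, which we bound by the method of random paths \cite{lp}. The almost sure result combines recurrence with local stability, as does \cite{ela}. The lower bound uses the change of measure argument of best arm identification \cite{kaufmann}.

\section{Problem formulation}\label{sec_problem}

Let the workspace $\X\subset\R^n$, $n\ge2$, be compact and convex with diameter at most $D$. The agent moves in an unknown free space $\F\subset\X$. Every point outside $\F$ is regarded as part of an obstacle.

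\begin{assumption}[\bf Free space]\label{as_free}
The set $\F$ is open and connected, and it contains the initial position $x_0$.
\end{assumption}

\begin{assumption}[\bf Objective function]\label{as_obj}
The potential $f_0:\X\to\R$ is convex and Lipschitz with constant $G\ge1$.
\end{assumption}

At time $t$ the agent takes one reading at $x_t$. A policy then selects $x_{t+1}$ from the readings obtained so far, possibly at random, and the agent travels along the segment $[x_t,x_{t+1}]$. A collision occurs if this segment is not contained in $\F$. As in \cite{pr}, displacements are executed exactly. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $d(x)$ for the distance from $x$ to $\R^n\setminus\F$.

A bound on time cannot cover points that lie behind arbitrarily narrow passages. We therefore measure finite time performance against the following set.

\begin{definition}[\bf Swept space]
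For $0<R\le d(x_0)$, let $\W_R$ be the connected component of $\{d\ge R\}$ that contains $x_0$. The swept space and its optimal value are
\begin{equation}
\F_R=\bigcup_{w\in\W_R}B(w,R),\qquad f_R^*=\inf_{x\in\F_R}f_0(x).
\end{equation}
\end{definition}

For separated convex obstacles nothing is lost. Suppose that $\X$ is a union of balls of radius $R$. Let $\F$ be its interior minus compact convex sets that are at distance at least $4R$ from each other and from $\partial\X$. A point at distance less than $R$ from an obstacle lies in the free ball of radius $R$ that touches the obstacle at the nearest point. A point at distance less than $R$ from $\partial\X$ lies in a ball of radius $R$ inside $\X$, and this ball misses the obstacles. The set $\{d\ge R\}$ is connected, because a segment can be rerouted along the boundary of each enlarged obstacle that it crosses. Hence $\F_R=\F$, regardless of flat faces or corners. In particular, this holds for small $R$ in every world of \cite{pr} with a $C^2$ outer boundary.

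For comparison we recall the result to be improved. It is not used in our proofs.

\begin{theorem}[Paternain and Ribeiro]\label{thm_pr}
Let the obstacles be smooth, disjoint sets $\{\beta_i\le0\}$ in the interior of $\X$, with $\nabla^2\beta_i\succeq\mu^i_{\min}I\succ0$. Let $f_0\ge0$ be $C^2$, with Hessian eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and minimizer $x^*\in\F$. Suppose that on the boundary of each obstacle
\begin{equation}\label{eq_curv}
\frac{\lambda_{\max}}{\lambda_{\min}}\,
\frac{\nabla\beta_i(x)^T(x-x^*)}{\|x-x^*\|^2}<\mu^i_{\min}.
\end{equation}
Suppose that the estimate of the gradient of the Rimon-Koditschek potential is bounded, repels from nearby obstacles for every realization of the noise, and has a bias satisfying \cite[Assumption 5]{pr}. Then, for a large order parameter and suitable step sizes, stochastic gradient descent avoids collisions and converges almost surely to a point arbitrarily close to $x^*$.
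\end{theorem}
\begin{proof}
See \cite[Theorem 3]{pr}.
\end{proof}

Condition \eqref{eq_curv} excludes, for instance, a wide flat obstacle in front of the goal. We remove this condition, the convexity and smoothness of the obstacles, and the strong convexity and smoothness of $f_0$. To do so we work with the sensor readings themselves, without first combining them into the gradient of an artificial potential.

\section{Sensor Model}\label{sec_sensor}

\subsection{Model Assumptions}

Let $c>0$ be the sensing range and put $d_c=\min\{d,c\}$. If $d(x)<c$, let $\nu(x)=(x-p)/\|x-p\|$, where $p$ is a nearest point of $\R^n\setminus\F$. Otherwise let $\nu(x)=0$. Let $g(x)$ be a subgradient of $f_0$ at $x$. Any measurable selections may be used. The sigma algebra $\G_t$ contains the history up to the arrival at $x_t$.

\begin{assumption}[\bf Readings]\label{as_read}
The reading at time $t$ is
\begin{equation}
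(\hat f_t,\hat g_t,\hat d_t,\hat\nu_t)=(f_0,g,d_c,\nu)(x_t)+b_t+\xi_t.
\end{equation}
The bias $b_t$ is $\G_t$-measurable with $\|b_t\|\le b\le1$. The noise satisfies $\E[\xi_t|\G_t]=0$ and $\E[\exp(\|\xi_t\|^2/\sigma^2)|\G_t]\le\exp(1)$.
\end{assumption}

These are the quantities measured in \cite[Section III-A]{pr}, without curvature and for the nearest obstacle only, which here may be the outer boundary. Bounded noise and Gaussian noise are both allowed. The bias studied in that section arises when a potential is assembled from unbiased readings, so it corresponds to $b=0$ here.

Assumption \ref{as_read} alone does not permit safety with probability one. Indeed, suppose that the noise is Gaussian with a fixed nonsingular covariance. A safe policy that ever moves hits some closed ball in $\F\setminus\{x_0\}$ with positive probability by some finite time. Turn that ball into an obstacle. Up to the first hit, the laws of the readings in the two worlds are mutually absolutely continuous, so the policy now collides with positive probability.

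Theorem \ref{thm_pr} avoids this difficulty by requiring repulsion for every realization of the noise. In Sections \ref{sec_as} and \ref{sec_well} we use the following counterpart.

\begin{assumption}[\bf Guard]\label{as_guard}
There is $\Lambda\ge1$ such that at each time the agent also obtains a number $\ell_t\in[d_c(x_t)/\Lambda,\,d_c(x_t)]$.
\end{assumption}

For example, if $|\hat d_t-d_c(x_t)|\le d_c(x_t)/2$, then $\ell_t=2\hat d_t/3$ is a guard with $\Lambda=3$.

The agent knows $n,D,G,\sigma,c,\Lambda$ and chooses $R\le c$. The letter $C$ denotes positive constants that depend only on $n,D,G,\sigma,\Lambda,R$ and may change from line to line. They do not otherwise depend on the number or shape of the obstacles, or on the position of the goal.

\subsection{Estimation from Readings}

In the next two lemmas $h$ stands for either $f_0$ or $d_c$, and probabilities are conditional on the past. We count readings only. Travel is accounted for in Section \ref{sec_time}.

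\begin{lemma}\label{lem_basic}
Let Assumptions \ref{as_free}--\ref{as_read} hold, and let $\eta>0$, $0<\alpha\le1/2$ and $b\le\eta/C$. Each of the following tasks can be completed with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] Estimate $h(x)$ or $g(x)$ within $\eta$, from $C(1+\eta^{-2})\log\frac1\alpha$ readings at $x\in\F$.
\item[(ii)] Estimate $h(x')-h(x)$ within $\eta$, from $C(1+\theta^2/\eta^2)\log\frac1\alpha$ readings on a segment $[x,x']\subset\F$ of length at most $\theta$.
\item[(iii)] Find $y\in Q$ with $f_0(y)\le\min_Qf_0+\eta$, from $C(1+\theta^2/\eta^2)\log\frac1\alpha$ readings in a known compact convex set $Q\subset\F$ of diameter at most $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{ap_basic}.
\end{proof}

By (ii), differences between nearby points are cheaper to estimate than values. The next lemma uses this to estimate many values at once. A \emph{mesh} of order $k\ge1$ is a family of nodes $q_v$ indexed by $v\in\{0,\dots,k\}^{n-1}$. Its edges are the segments between nodes with adjacent indices.

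\begin{lemma}\label{lem_mesh}
Let Assumptions \ref{as_free}--\ref{as_read} hold, let $\eta,\alpha\in(0,1/2]$, and fix $A>0$. Consider a mesh of order $k\le A\eta^{-1/2}$ whose edges lie in $\F$ and have length at most $A/k$. If $b\le\eta/C$, then $C\Psi_n(\eta)\log\frac1{\eta\alpha}$ readings on the edges suffice to estimate $h$ within $\eta$ at all nodes simultaneously, with probability at least $1-\alpha$. Here $C$ also depends on $A$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap_mesh}.
\end{proof}

The three cases of \eqref{eq_psi} reflect the effective resistance of an $(n-1)$-dimensional grid. It grows linearly with $k$ for $n=2$, grows logarithmically for $n=3$, and is bounded for $n\ge4$.

\section{Navigation in Finite Time}\label{sec_time}

In this section we construct a policy, called the \emph{search}, that does not need the guard. It first finds a set of safe stations. Around each station it maps the free space from a distance. It then covers the map by convex cells, minimizes $f_0$ in each cell, and compares the results.

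Fix $R\le d_c(x_0)$ and $\varepsilon,\delta\in(0,1/2]$, and put
\begin{equation}
\eta=\varepsilon\min\Big\{\frac R8,\frac1{5G+7}\Big\},\quad
r=\frac{R}{32\sqrt n},\quad \rho=R-4\eta.
\end{equation}
Note that $\rho\ge R/2\ge16r$ and $\eta\le\rho/4$. Lemmas \ref{lem_basic} and \ref{lem_mesh} are used with this $\eta$, and an outcome is called \emph{accurate} if it meets the stated error bound.\footnote{Estimates may be rounded to rational numbers. The geometric selections below then depend on countably many possible data and are measurable.} Every reading is taken by moving from a station to the required point and back. The moves will be of the following kind.

\begin{definition}[\bf Clear move]\label{def_clear}
A move from $z$ to $x$ is $\eta$-clear if there is a ball $B(w,R')\subset\F$ with $R/2\le R'\le R$ such that $\|z-w\|\le R/4$ and $\|x-w\|\le R'-\eta$.
\end{definition}

Since balls are convex, a clear move and its reversal are free of collisions.

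\subsection{Stations}

The stations are points of the lattice $x_0+(r/\sqrt n)\mathbb Z^n$, found by depth first search from the station $x_0$. From each station the agent estimates $d_c$ at every untested lattice point within distance $r$, using Lemma \ref{lem_basic}(i). That point becomes a station if the estimate is at least $3R/4$.

\begin{lemma}\label{lem_stations}
As long as the estimates are accurate, every station $z$ has $d(z)\ge5R/8$, every move of length at most $R/4$ from a station is $\eta$-clear, and at most $C$ points are tested. If all estimates are accurate, every point of $\W_R$ is within $r/2$ of a station.
\end{lemma}
\begin{proof}
The first claim follows from $\eta\le R/8$. For the second take $w=z$ and $R'=R/2$. The third holds because tested points lie in $\X$.

For the last claim, tile $\R^n$ by closed cubes of diameter $r$ centered at the lattice points. The center of a cube that meets $\W_R$ has $d_c\ge R-r/2\ge7R/8$, so it becomes a station if it is tested. Since $\W_R$ is connected, each such cube is linked to the cube of $x_0$ by a chain of such cubes in which consecutive members intersect. Consecutive centers are at most $r$ apart, so all of them are tested.
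\end{proof}

\subsection{Local Maps}

Fix a station $z$. The cube $z+[-8r,8r]^n$ lies in $\bar B(z,R/4)$. On each of its $2n$ faces place a regular mesh of order at most $C\eta^{-1/2}$, so that every point of the face is within $\sqrt{r\eta}$ of a node. Use Lemma \ref{lem_mesh} to obtain estimates $\tilde d(q)$ of $d_c(q)$ at all nodes $q$, and define
\begin{align}
K&=\Big\{w\in\bar B(z,r):\min_q\big(\|w-q\|+\tilde d(q)\big)\ge R-\eta\Big\},\nonumber\\
U&=K+\bar B(0,\rho).\label{eq_map}
\end{align}
The set $U$ is the map of the station. Stations with empty $K$ are not processed further.

\begin{lemma}\label{lem_map}
Suppose that the estimates are accurate. Then $K$ contains every $w\in\bar B(z,r)$ with $d(w)\ge R$, and the move from $z$ to any point of $U$ is $\eta$-clear.
\end{lemma}
\begin{proof}
Since $d_c$ is $1$-Lipschitz, $\|w-q\|+\tilde d(q)\ge d_c(w)-\eta$ for all $q$. This proves the first claim.

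Now let $w\in K$ and let $p$ be a point of $\R^n\setminus\F$ nearest to $w$. As $\|p-z\|\ge5R/8$, the segment $[w,p]$ crosses the boundary of the cube at a point $y$ whose distance to both $w$ and $p$ is at least $r$. Let $q$ be a node with $\|q-y\|^2\le r\eta$. Apply the inequality
\[
\|a+v\|\le\|a\|+\frac{a^Tv}{\|a\|}+\frac{\|v\|^2}{2\|a\|}
\]
with $v=q-y$, once for $a=y-w$ and once for $a=y-p$. These two vectors point in opposite directions, so the linear terms cancel and
\[
\|w-q\|+\|q-p\|\le\|w-p\|+\eta=d(w)+\eta.
\]
Since $\tilde d(q)\le\|q-p\|+\eta$, the definition of $K$ gives $d(w)\ge R-3\eta$. Definition \ref{def_clear} therefore holds with $R'=R-3\eta$ for every $x\in\bar B(w,\rho)$.
\end{proof}

Thus nodes spaced about $\sqrt\eta$ apart, all of them far from the obstacles, yield a map with error of order $\eta$.

\subsection{Convex Cells}

The map is not convex, but it can be covered efficiently by convex sets. Put $\theta_j=\rho2^{-j}$, and let $J$ be the first index with $\theta_J^2\le\rho\eta$. Then $J\ge1$ and $2^J\le C\eta^{-1/2}$.

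\begin{lemma}\label{lem_cells}
Let $K\subset\bar B(z,r)$ be compact and nonempty, and let $U=K+\bar B(0,\rho)$. There are families $\Q_0,\dots,\Q_J$ of compact convex subsets of $U$, called cells, and $2n$ meshes of order $k\le C\eta^{-1/2}$ with edges in $U$ of length at most $C/k$, such that:
\begin{enumerate}
\item[(i)] $\Q_j$ has at most $C2^{j(n-1)}$ cells, each of diameter at most $\theta_j$.
\item[(ii)] Every point of $U$ is within distance $\eta$ of a cell.
\item[(iii)] Every point of a cell of $\Q_j$ is joined to a node by two consecutive segments in $U$, each of length at most $4\theta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{ap_cells}.
\end{proof}

We can now complete the description of the search. At each station the agent does the following.
\begin{enumerate}
\item It estimates $f_0$ on the meshes of Lemma \ref{lem_cells}, using Lemma \ref{lem_mesh}.
\item In each cell $Q$ it computes a candidate $y_Q$, using Lemma \ref{lem_basic}(iii).
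\item It estimates the increments of $f_0$ along the two segments from a node to $y_Q$, using Lemma \ref{lem_basic}(ii). Adding them to the estimate at that node gives the \emph{score} of $y_Q$.
\end{enumerate}
At the end the agent travels through the stations to the candidate with the lowest score and stops there. The search aborts if an instruction is undefined or if it would exceed the time bound \eqref{eq_time} below.

\begin{theorem}\label{thm_time}
Let Assumptions \ref{as_free}--\ref{as_read} hold. Let $R\le d_c(x_0)$, $\varepsilon,\delta\in(0,1/2]$ and $b\le\varepsilon/C$. With probability at least $1-\delta$, the search has no collision and stops within
\begin{equation}\label{eq_time}
C\,\Psi_n(\varepsilon)\log\frac1{\varepsilon\delta}
\end{equation}
steps at a point $y$ with $f_0(y)\le f_R^*+\varepsilon$.
\end{theorem}
\begin{proof}
Consider one use of Lemma \ref{lem_basic} or \ref{lem_mesh}, and suppose that all earlier outcomes were accurate. By Lemmas \ref{lem_stations} and \ref{lem_map}, every point at which it may request a reading is reached by a clear move. Its hypotheses therefore hold, and it is inaccurate with conditional probability at most $\alpha$. By Lemmas \ref{lem_stations} and \ref{lem_cells}(i), there are at most $C\eta^{-n}$ uses up to the first inaccurate one. Take $\alpha=\delta\eta^n/C$. Then, with probability at least $1-\delta$, all outcomes are accurate and no collision occurs. We work on this event.

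Put $L=\log\frac1{\varepsilon\delta}$. The station tests and the meshes use at most $C\Psi_n(\eta)L$ readings. At each station the candidates and their scores use at most
\begin{align*}
&CL\sum_{j=0}^J2^{j(n-1)}\Big(1+\frac{\theta_j^2}{\eta^2}\Big)\\
&\quad\le CL\Big(\eta^{-\frac{n-1}2}+\eta^{-2}\sum_{j=0}^J2^{j(n-3)}\Big)\le C\Psi_n(\eta)L
\end{align*}
readings. Each reading costs two steps, and travel between stations costs at most $C$ steps. Since $\eta$ is a constant multiple of $\varepsilon$, the total is bounded by \eqref{eq_time} and the search does not abort.

Let $x\in\F_R$, say $x\in B(w,R)$ with $w\in\W_R$. Some station is within $r/2$ of $w$, and its set $K$ contains $w$. Hence $x$ is within $4\eta$ of its map and within $5\eta$ of a cell $Q$. It follows that $f_0(y_Q)\le f_0(x)+(5G+1)\eta$. Every score has error at most $3\eta$, so
\[
f_0(y)\le f_0(y_Q)+6\eta\le f_0(x)+\varepsilon.
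\]
Taking the infimum over $x$ completes the proof.
\end{proof}

Theorem \ref{thm_time} does not require the minimizer of $f_0$ to lie in the free space. If it lies inside an obstacle, the agent finds a nearly best point of the swept space, however many local minima there are.

\section{Navigation with Probability One}\label{sec_as}

We now add Assumption \ref{as_guard}. A \emph{guarded move} to $x$ advances along the straight line in steps of length $\min\{\ell_t/2,\|x-x_t\|\}$. It fails if it has not arrived after $16\Lambda\log(R/\eta)$ steps. Since $\ell_t\le d(x_t)$, a guarded move never collides, even when it is based on a wrong map.

\begin{lemma}\label{lem_guard}
Let Assumption \ref{as_guard} hold and let $\eta\le R/4$. The guarded version of an $\eta$-clear move does not fail.
\end{lemma}
\begin{proof}
Use the notation of Definition \ref{def_clear}. The function $R'-\|\cdot-w\|$ is concave and bounded above by $d_c$. At the point $x+u(z-x)$, $u\in[0,1]$, we therefore have
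\[
d_c\ge uR/4+(1-u)\eta\ge\max\{uR/4,\eta\}.
\]
As $\|z-x\|\le2R$, each step but the last decreases $u$ by at least $\max\{u,4\eta/R\}/(16\Lambda)$. The number of steps is at most
\[
\Big\lceil16\Lambda\log\frac R{4\eta}\Big\rceil+\lceil16\Lambda\rceil\le16\Lambda\log\frac R\eta.\qedhere
\]
\end{proof}

In the \emph{guarded search}, every move from a station is guarded and every return retraces the outward steps. The time budget is multiplied by $16\Lambda\log(R/\eta)$, and a failed move aborts the search. By Lemma \ref{lem_guard}, no move fails while the outcomes are accurate. The proof of Theorem \ref{thm_time} thus applies to the guarded search, with an additional factor $C\log(1/\varepsilon)$ in the time.

To obtain convergence we follow the search by a \emph{descent}. Fix step sizes $\gamma_i>0$ with $\sum_i\gamma_i=\infty$ and $\sum_i\gamma_i^2<\infty$. Put $M^2=(G+1)^2+\sigma^2$, so that $\E[\|\hat g_t\|^2|\G_t]\le M^2$. At the final point $y$ of the search the agent reads the guard $\ell$ and sets $s=\ell/2$. It takes the first $i_0\ge2$ with
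\begin{equation}\label{eq_tail}
M^2\sum_{i\ge i_0}\gamma_i^2\le s^2/16.
\end{equation}
From the next time on, it iterates
\begin{equation}\label{eq_sgd}
u_{i_0}=y,\qquad u_{i+1}=u_i-\gamma_i\hat g(u_i),
\end{equation}
where $\hat g(u_i)$ is a new reading at $u_i$. The descent ends, without making the move, as soon as $u_{i+1}\notin\bar B(y,s)$. Since $\bar B(y,s)\subset\F$, it never collides.

\begin{lemma}\label{lem_descent}
Let Assumptions \ref{as_free}--\ref{as_guard} hold, and let $f_0$ have a unique minimizer $x^*$ on $\X$, with $x^*\in\F$. Suppose that (A) $b=0$, or (B) $f_0$ is $\lambda$-strongly convex. Put $\bar b=0$ in case (A) and $\bar b=b/\lambda$ in case (B). Let $W_i$ be the squared distance from $u_i$ to $\bar B(x^*,\bar b)$.
\begin{enumerate}
\item[(i)] Almost surely, either the descent ends or $W_i\to0$.
\item[(ii)] In case (B), if $\gamma_i=\gamma_1/i$ with $2\lambda\gamma_1\ge1$, then almost surely either the descent ends or $W_i=O(i^{-1}\log^2i)$.
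\item[(iii)] If $\|y-x^*\|\le s/4$ and $\bar b\le s/4$, the descent ends with conditional probability at most $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_i$ be the projection of $u_i$ on $\bar B(x^*,\bar b)$. Expanding $W_{i+1}\le\|u_{i+1}-p_i\|^2$ shows that, while the descent is running,
\begin{equation}\label{eq_drift}
\E[W_{i+1}\,|\,\text{past}]\le W_i-2\gamma_iV_i+\gamma_i^2M^2.
\end{equation}
In case (A), convexity gives this with $V_i=f_0(u_i)-f_0(x^*)$. In case (B) it holds with $V_i=\lambda W_i$. Indeed, $u_i-p_i$ is a nonnegative multiple of $u_i-x^*$, and $g(u_i)^T(u_i-x^*)\ge\lambda\|u_i-x^*\|^2$. The inner product of $u_i-p_i$ with the mean reading is thus at least $\sqrt{W_i}\,(\lambda\|u_i-x^*\|-b)=\lambda W_i$.

Stop all processes at the first iterate outside $\bar B(y,s)$. The Robbins-Siegmund theorem \cite{rs} states the following. If nonnegative adapted sequences satisfy $\E[Y_{i+1}|\text{past}]\le Y_i-A_i+c_i$ with $\sum_ic_i<\infty$, then almost surely $Y_i$ converges and $\sum_iA_i<\infty$. Hence, if the descent does not end, $W_i$ converges and $\liminf V_i=0$. The latter implies $\liminf W_i=0$, in case (A) by compactness and uniqueness of $x^*$. This proves (i).

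For (ii), put $Y_i=(i-1)W_i/\log^2i$. By \eqref{eq_drift},
\[
\E[Y_{i+1}\,|\,\text{past}]\le Y_i+\frac{\gamma_1^2M^2}{i\log^2i},
\]
so $Y_i$ is almost surely bounded.

For (iii), the stopped process $W_i+M^2\sum_{l\ge i}\gamma_l^2$ is a nonnegative supermartingale. By \eqref{eq_tail} it starts at a value at most $s^2/8$. It exceeds $s^2/4$ if the descent ends. The maximal inequality gives the claim.
\end{proof}

The complete policy proceeds in rounds. A round consists of a guarded search from $x_0$ followed by a descent. If the search aborts or the descent ends, the agent retraces its steps to $x_0$ and starts the next round. The first round uses any desired parameters $(R,\varepsilon,\delta)$. Later rounds use $\delta=1/4$ and follow a fixed list in which every pair $(R,\varepsilon)=(c2^{-i},2^{-j})$, $i,j\ge1$, appears infinitely often.

\begin{theorem}\label{thm_as}
Let Assumptions \ref{as_free}--\ref{as_guard} hold, and let $f_0$ have a unique minimizer $x^*$ on $\X$, with $x^*\in\F$. The policy above never collides, and it has the following properties.
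\begin{enumerate}
\item[(i)] If $b=0$, then $\lim_{t\to\infty}x_t=x^*$ almost surely.
\item[(ii)] If $f_0$ is $\lambda$-strongly convex, there is $b_0>0$, which the policy need not know, such that for $b\le b_0$
\[
\limsup_{t\to\infty}\|x_t-x^*\|\le b/\lambda\quad\text{a.s.}
\]
If in addition $\gamma_i=\gamma_1/i$ with $2\lambda\gamma_1\ge1$, then
\[
\|x_t-x^*\|\le b/\lambda+O(t^{-1/2}\log t)\quad\text{a.s.}
\]
\item[(iii)] Suppose that the first round satisfies the hypotheses of Theorem \ref{thm_time}. With probability at least $1-\delta$, its search ends within $C\Psi_n(\varepsilon)\log\frac1{\varepsilon\delta}\log\frac1\varepsilon$ steps at a point $y$ with $f_0(y)\le f_R^*+\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every step is guarded, or lies in a ball $\bar B(y,s)\subset\F$, or reverses an earlier step. Hence there are no collisions. Claim (iii) was shown after Lemma \ref{lem_guard}. By Lemma \ref{lem_descent}(i)--(ii), the other claims follow once we show that almost surely some descent never ends. In that descent $i$ and $t$ differ by a finite constant.

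The set $\F$ is open and connected, so it contains a path from $x_0$ to $x^*$. On this path $d$ is bounded away from zero. Hence the list contains a radius $R\le d_c(x_0)$ with $x^*\in\W_R$. Put $a=d_c(x^*)/(16\Lambda)$. By compactness and uniqueness, the list contains an $\varepsilon$ such that $f_0(y)\le f_0(x^*)+\varepsilon$ implies $\|y-x^*\|\le a$. For (ii), set $b_0=\min\{\varepsilon/C,\lambda a\}$, where $C$ is the constant of Theorem \ref{thm_time} for this $R$.

Consider a later round that uses this pair. With conditional probability at least $3/4$, its search ends with $\|y-x^*\|\le a$. In that case $d_c(y)\ge d_c(x^*)/2$, so $s\ge4a$ and Lemma \ref{lem_descent}(iii) applies. Given that such a round starts, it is therefore the last with probability at least $3/8$. The pair appears infinitely often, and every round other than the last takes finite time. Thus almost surely there is a last round, and its descent never ends.
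\end{proof}

In contrast with Theorem \ref{thm_pr}, the only geometric requirement is that the goal can be reached. With unbiased readings the limit is $x^*$ itself, whatever the value of $f_0(x^*)$. The bias is restricted only in size. It may be discontinuous, may depend on the history, and need not vanish at the obstacles.

\section{Well Conditioned Potentials}\label{sec_well}

The potentials of Theorem \ref{thm_pr} have a bounded condition number and a vanishing gradient at the goal. The norm of the gradient then measures the distance to the goal, which allows a faster policy. In this section $C'$ may also depend on the known bounds $\lambda_{\min}$ and $\lambda_{\max}$. It does not depend on $d(x^*)$.

\begin{theorem}\label{thm_well}
Let Assumptions \ref{as_free}--\ref{as_guard} hold and let $R\le d_c(x_0)$. Let $f_0$ be $C^2$, with Hessian eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and minimizer $x^*\in\F_R$. Let $a,\delta\in(0,1/2]$ and $b\le a/C'$. There is a policy that never collides and, with probability at least $1-\delta$, stops within $C'a^{-2}\log\frac1\delta$ steps at distance at most $a$ from $x^*$.
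\end{theorem}
\begin{proof}
First find the stations, with guarded moves and $\eta=R/8$. Lemma \ref{lem_stations} uses only $\eta\le R/8$, so this takes $C\log\frac1\delta$ steps and succeeds with probability at least $1-\delta/2$. Put
\[
a_k=D2^{-k},\qquad
\eta_k=\min\Big\{\frac R4,\frac{\lambda_{\min}a_k}{8\lambda_{\max}}\Big\},
\]
and let $m\ge0$ be the first index with $a_m\le a$. Starting from $y_0=x_0$, we find points $y_k$ with $\|y_k-x^*\|\le a_k$ for $k=1,\dots,m$.

At stage $k$, take an $\eta_k$-net of $\bar B(y_{k-1},a_{k-1}+2\eta_k)$ with at most $C'$ points. From each station attempt a guarded move, with parameter $\eta_k$, to each net point, and retrace it afterwards. Whenever the move arrives, estimate $\nabla f_0$ within $\lambda_{\min}a_k/4$ by Lemma \ref{lem_basic}(i). Let $y_k$ be the point whose estimate has the least norm. Stop if no move arrives.

Choose $w\in\W_R$ with $x^*\in B(w,R)$. The projection of $x^*$ on $\bar B(w,R-2\eta_k)$ is within $2\eta_k$ of $x^*$. Hence some net point $x$ satisfies $\|x-w\|\le R-\eta_k$ and $\|x-x^*\|\le3\eta_k$. The move to $x$ from the station nearest to $w$ is $\eta_k$-clear, so it arrives. If the estimates are accurate, then
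\begin{align*}
\lambda_{\min}\|y_k-x^*\|&\le\|\nabla f_0(y_k)\|\\
&\le3\lambda_{\max}\eta_k+\lambda_{\min}a_k/2\le\lambda_{\min}a_k.
\end{align*}
Allow stage $k$ a failure probability $\delta2^{k-m-2}$. These probabilities sum to at most $\delta/2$. Stage $k$ takes at most $C'a_k^{-2}(\log\frac1\delta+m-k)$ steps, including travel, and the sum over $k$ is at most $C'a^{-2}\log\frac1\delta$. The agent finally repeats the path that led to $y_m$.
\end{proof}

Since $f_0(y)-f_0(x^*)\le\lambda_{\max}\|y-x^*\|^2/2$, an $\varepsilon$-optimal point is reached in $O(\varepsilon^{-1}\log\frac1\delta)$ steps, whether or not \eqref{eq_curv} holds.

\section{Lower Bound}\label{sec_lower}

We now show that \eqref{eq_psi} cannot be improved. Take
\begin{equation}\label{eq_world}
\X=\bar B(0,5),\quad \F=\{1<\|x\|<5\},\quad \|x_0\|=3,
\end{equation}
and $R=c=1$, so that $\F_R=\F$. The agent knows this world, and its range and bearing readings are exact. The readings of $(f_0,\nabla f_0)$ carry independent standard Gaussian noise and no bias. Assumptions \ref{as_free}, \ref{as_read} and \ref{as_guard} hold, and in this section $C$ depends only on $n$.

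\begin{theorem}\label{thm_lower}
Let $0<\varepsilon\le1/100$ and $0<\delta\le1/16$. Consider either of the following classes of $5$-Lipschitz, $C^2$ potentials on $\X$:
\begin{enumerate}
\item[(a)] those with Hessian eigenvalues in $[1/2,3/2]$;
\item[(b)] those that are strongly convex and have their minimizer in $\F$.
\end{enumerate}
Suppose that for every potential in the class a policy stops, with probability at least $1-\delta$, within $T$ steps and without collision at a point $y$ with $f_0(y)\le f_R^*+\varepsilon$. Then
\begin{equation}
T\ge C^{-1}\Psi_n(\varepsilon)\log(1/\delta).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Potentials for class (a).} Let $J\ge1$ be the largest integer with $4^J\le1/(24\varepsilon)$. Put $S=\{1\}$ if $n=2$, $S=\{1,\dots,J\}$ if $n=3$, and $S=\{J\}$ if $n\ge4$. Define
\[
\phi_0(v)=(1-\|v\|^2)_+^3,\qquad
\phi(v)=\frac1{|S|}\sum_{j\in S}\phi_0(2^jv).
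\]
The function $\phi_0$ is $C^2$, and its gradient and Hessian have norm at most $6$. Let $h_0(x)=\|x\|^2/2$, and for a unit vector $u$ let
\[
h_u(x)=h_0(x)-2\varepsilon\phi(x-u).
\]
The Hessian of $2\varepsilon\phi$ has norm at most $12\varepsilon4^J\le1/2$. Its gradient has norm at most $1/4$ and vanishes outside $B(0,1/2)$. Hence $h_u$ is in class (a). On the closure of $\F$ its minimum is $m=1/2-2\varepsilon$, attained only at $u$. On $\F\setminus B(u,1/2)$ it exceeds $1/2$. All $\varepsilon$-optimal points therefore lie in $B(u,1/2)$.

Let $u$ be uniform on the unit sphere. For every $x$ and $\theta$ we have $P(\|x-u\|\le\theta)\le C\theta^{n-1}$. The function $\phi_0(2^jv)$ and its gradient are bounded by $6\cdot2^j$ and vanish for $\|v\|\ge2^{-j}$. Expanding the squares gives, for every $x\in\F$,
\begin{align}
&\E_u\big[(h_u-h_0)^2(x)+\|\nabla(h_u-h_0)(x)\|^2\big]\nonumber\\
&\quad\le\frac{C\varepsilon^2}{|S|^2}\sum_{j,l\in S}2^{j+l-(n-1)\max\{j,l\}}
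\le\frac C{\Psi_n(\varepsilon)}.\label{eq_info}
\end{align}
For the last inequality, note that the sum is a constant if $n=2$. It equals $\sum_{j,l}2^{-|j-l|}\le3J$ if $n=3$, and $2^{J(3-n)}$ if $n\ge4$.

\emph{Change of measure.} Modify the policy so that it stays in place once it stops or is about to collide. This is possible because $\F$ is known. Let $P_1$ be the joint law of $u$ and the history up to $x_T$ when the potential is $h_u$. Let $P_0$ be this law when the potential is $h_0$, in which case $u$ is independent of the history. By the chain rule for relative entropy, $\mathrm{KL}(P_0\|P_1)$ is half the $P_0$-expectation of the left side of \eqref{eq_info} summed over $x=x_0,\dots,x_{T-1}$. Thus
\[
\mathrm{KL}(P_0\|P_1)\le CT/\Psi_n(\varepsilon).
\]
Let $E=\{\|x_T-u\|\ge1/2\}$. By hypothesis $P_1(E)\le\delta$. No point is within $1/2$ of both $u$ and $-u$, so $P_0(E)\ge1/2$. The data processing inequality gives
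\[
\mathrm{KL}(P_0\|P_1)\ge P_0(E)\log\frac1{P_1(E)}-\log2\ge\frac14\log\frac1\delta.
\]
This proves the claim for class (a).

\emph{Potentials for class (b).} Put $\zeta=\Psi_n(\varepsilon)^{-1/(n-1)}\le1/10$. By compactness there is $s\in(0,\varepsilon/4]$ such that $h_u\ge m+4s$ on $\F\setminus B(u,\zeta)$. Choose $\tau>0$ so that $x_u=(1+\tau)u\in\F$ satisfies $h_u(x_u)<m+s$. By symmetry, $s$ and $\tau$ can be taken independent of $u$. Let $\chi$ be a smooth convex function with $|\chi'|\le1$ and $\chi(t)=|t|$ for $|t|\ge s$. Define
\begin{align*}
p_u(x)&=m+2s+s\|x-x_u\|^2/100,\\
\tilde h_u&=\tfrac12\big(h_u+p_u+\chi(h_u-p_u)\big).
\end{align*}
The gradient of $\tilde h_u$ is a convex combination of those of $h_u$ and $p_u$. Its Hessian is the same combination of their Hessians plus a positive semidefinite matrix. Hence $\tilde h_u$ is $5$-Lipschitz and strongly convex. It equals $p_u$ near $x_u$, so its minimizer is $x_u\in\F$ and it is in class (b).

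Since $p_u\le m+3s$ on $\X$, we have $\tilde h_u=h_u$ on $\F\setminus B(u,\zeta)$. As $m+2s+\varepsilon<1/2$, the $\varepsilon$-optimal points still lie in $B(u,1/2)$. Values and gradients are bounded, so replacing $h_u$ by $\tilde h_u$ adds at most $C\zeta^{n-1}=C/\Psi_n(\varepsilon)$ to the left side of \eqref{eq_info}. The change of measure then applies as before.
\end{proof}

Theorems \ref{thm_time} and \ref{thm_lower} agree up to a constant when $\delta\le\varepsilon$, and up to a factor $\log(1/\varepsilon)$ otherwise. The lower bound holds in a known world, so learning the obstacles safely does not change the rate.

In class (a) the minimizer of the hard potentials lies inside the obstacle. In class (b) their conditioning deteriorates as $\varepsilon\to0$. Theorem \ref{thm_well} shows that one of these two features is necessary. The rate of Theorem \ref{thm_well} is also optimal for $\delta\le1/16$. To see this, apply the same change of measure to two potentials $\|x-x_\pm\|^2/2$ with $x_\pm\in\F$ at distance $3a$, for which each reading contributes relative entropy at most $Ca^2$.

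\section{Conclusions}

We studied safe navigation towards the minimum of a convex potential from noisy local readings. With memory, unbiased readings and a range that is known within a constant factor, an agent converges almost surely and without collisions in every bounded connected free space that contains the goal. At high confidence we determined the minimax time up to a constant in every fixed dimension. Compared with stochastic convex optimization, obstacles cost a constant factor in the plane, a logarithmic factor in dimension three, and a factor $\varepsilon^{-(n-3)/2}$ in higher dimensions. Our constants grow at least exponentially with $n$, and we have not bounded computation. Whether a reactive policy can attain the same rates remains open.

\appendices

\section{Proof of Lemma \ref{lem_basic}}\label{ap_basic}

We first record a standard tail bound. For a $\G_t$-measurable vector $v$,
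\begin{equation}\label{eq_mgf}
\E[\exp(v^T\xi_t)|\G_t]\le\exp(\sigma^2\|v\|^2).
\end{equation}
If $\sigma\|v\|\le1$, this follows from $\exp(a)\le a+\exp(a^2)$ and Jensen's inequality. Otherwise it follows from $v^T\xi_t\le\sigma^2\|v\|^2/2+\|\xi_t\|^2/(2\sigma^2)$. Next, suppose that adapted variables satisfy $\E[\exp(\tau Z_i)|\text{past}]\le\exp(\tau^2a_i^2)$ for all real $\tau$, with constants $a_i$. Chernoff's method gives
\begin{equation}\label{eq_chernoff}
P\Big(\Big|\sum_iZ_i\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{4\sum_ia_i^2}\Big).
\end{equation}
Claim (i) follows by averaging the readings and applying \eqref{eq_chernoff} to each coordinate.

For (ii), let $v=x'-x$ and $\varphi(s)=h(x+sv)$. This function is Lipschitz. Wherever it is differentiable, its derivative is $v^Tg(x+sv)$ if $h=f_0$, and $v^T\nu(x+sv)$ if $h=d_c$. For $f_0$, this holds because the subgradient defines an affine minorant that touches at the point. For $d_c$, a differentiable majorant that touches at the point is $\|\cdot-p\|$ when $d<c$, and the constant $c$ otherwise.

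Draw $s$ uniformly from $[0,1]$ and take a reading at $x+sv$. Call $v^T\hat g_t$, respectively $v^T\hat\nu_t$, a \emph{sample} of the segment. Since $\E\varphi'(s)=h(x')-h(x)$, a sample has the form
\begin{equation}\label{eq_sample}
h(x')-h(x)+\beta+Z,\qquad|\beta|\le b\|v\|.
\end{equation}
By \eqref{eq_mgf} and Hoeffding's lemma for $\varphi'(s)$,
\begin{equation}\label{eq_samplemgf}
\E[\exp(\tau Z)|\text{past}]\le\exp\big(\tau^2(G^2+\sigma^2)\|v\|^2\big).
\end{equation}
Since $\|v\|\le\min\{\theta,D\}$, averaging samples and applying \eqref{eq_chernoff} proves (ii).

For (iii) we follow \cite{njls}. Run $N$ steps of projected stochastic gradient descent on $Q$ with step size $\theta/\sqrt N$. Let $u_i$ be the iterates, $y$ their average, and $u^*$ a minimizer on $Q$. Let $\xi_i^g$ be the noise in the reading $\hat g_i$. Summing the usual inequality for $\|u_{i+1}-u^*\|^2$ and using convexity gives
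\begin{align*}
f_0(y)-f_0(u^*)\le{}&\frac{\theta}{2\sqrt N}\Big(1+\frac1N\sum_i\|\hat g_i\|^2\Big)+bD\\
&+\frac1N\Big|\sum_i(u_i-u^*)^T\xi_i^g\Big|.
\end{align*}
By Assumption \ref{as_read} and Markov's inequality, $\sum_i\|\xi_i^g\|^2\le2N\sigma^2$ except with probability $\exp(-N)$. The first term is then at most $C\theta/\sqrt N$. By \eqref{eq_chernoff}, the last term is at most $C\theta\sqrt{\log(1/\alpha)/N}$ except with probability $\alpha/2$. The stated choice of $N$ proves (iii).\hfill$\square$

\section{Proof of Lemma \ref{lem_mesh}}\label{ap_mesh}

Orient the edges of the grid $\{0,\dots,k\}^{n-1}$, and let $\Delta_e$ be the increment of $h$ along the mesh edge $e$. Fix an index $v$ and draw an index $V$ uniformly. Join $v$ to $V$ by a lattice path that is monotone in each coordinate and stays within distance $C$ of the segment $[v,V]$. Such a path is obtained by rounding a point that moves along the segment, changing one coordinate at a time. Let $\omega_v(e)$ be the expected signed number of traversals of $e$. Then
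\[
\sum_e\omega_v(e)\Delta_e=\E h(q_V)-h(q_v),\qquad\sum_e|\omega_v(e)|\le nk.
\]

Let $e$ be at distance in $[i,i+1)$ from $v$, where $1\le i\le k\sqrt n$. The path uses $e$ at most once, and only if $[v,V]$ passes within distance $C$ of $e$. This confines $V$ to a cylinder of length $Ck$ and radius $Ck/i$ in $\R^{n-1}$, which contains at most $Ck(k/i)^{n-2}$ indices. Hence $|\omega_v(e)|\le C(1+i)^{2-n}$, a bound that is trivial for $i=0$. There are at most $C(1+i)^{n-2}$ such edges, so
\[
\sum_e\omega_v(e)^2\le CH,\qquad H=\sum_{0\le i\le k\sqrt n}(1+i)^{2-n}.
\]
The quantity $H$ is at most $Ck$ for $n=2$, at most $C\log(2k)$ for $n=3$, and at most $C$ for $n\ge4$.

Let $\tilde\Delta_e$ be the average of $N$ samples \eqref{eq_sample} of the edge $e$. Estimate $h(q_v)-h(q_0)$ by
\[
\sum_e\big(\omega_0(e)-\omega_v(e)\big)\tilde\Delta_e.
\]
The bias contributes at most $2nk\cdot bA/k\le\eta/4$ to the error. By \eqref{eq_chernoff} and \eqref{eq_samplemgf}, the rest of the error exceeds $\eta/4$ with probability at most $2\exp(-N\eta^2k^2/(CH))$. Take
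\[
N=\Big\lceil\frac{CH}{k^2\eta^2}\log\frac1{\eta\alpha}\Big\rceil.
\]
By a union bound over the $(k+1)^{n-1}$ nodes, all differences are then estimated within $\eta/2$ with probability at least $1-\alpha/2$. Add an estimate of $h(q_0)$ with accuracy $\eta/2$ and failure probability $\alpha/2$, obtained from Lemma \ref{lem_basic}(i). The total number of readings is at most
\[
Ck^{n-1}+C\big(1+k^{n-3}H\big)\eta^{-2}\log\frac1{\eta\alpha}.
\]
Since $k\le A\eta^{-1/2}$, this is at most $C\Psi_n(\eta)\log\frac1{\eta\alpha}$.\hfill$\square$

\section{Proof of Lemma \ref{lem_cells}}\label{ap_cells}

Take $z=0$ and let $d_K$ be the distance to $K$, so that $U=\{d_K\le\rho\}$. The set $U$ is star shaped about $0$, and $|d_K(x)-\|x\||\le r$. Let $u$ be a unit vector, $w\in K$ and $t\ge3r$. The derivative of $\|tu-w\|$ in $t$ is at least $(t-r)/(t+r)\ge1/2$. Therefore
\begin{equation}\label{eq_radial}
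d_K(t'u)-d_K(tu)\ge(t'-t)/2,\qquad 3r\le t\le t'.
\end{equation}

\emph{Cells.} Let $P_j$ be the set of pairs $(x,w)\in U\times K$ with
\[
\|x-w\|=d_K(x)\ge\rho-\theta_j.
\]
Choose a maximal $\theta_j/2$-separated subset $Z_j$ of $P_j\subset\R^{2n}$. Let $\Q_j$ consist of the sets
\[
\bar B(w',\rho)\cap\bar B(x',\theta_j/2),\qquad(x',w')\in Z_j.
\]
These sets are convex, contained in $U$, and of diameter at most $\theta_j$. For any two pairs $(x,w),(x',w')\in P_0$ we have the identity
\begin{align}
2(x-x')^T(w-w')={}&\big(\|x-w'\|^2-\|x-w\|^2\big)\nonumber\\
&+\big(\|x'-w\|^2-\|x'-w'\|^2\big).\label{eq_mono}
\end{align}
Both brackets are nonnegative, because $w$ and $w'$ are nearest points.

\emph{Proof of (i).} By \eqref{eq_mono},
\[
\|(x+w)-(x'+w')\|^2\ge\|x-x'\|^2+\|w-w'\|^2.
\]
The midpoints $(x+w)/2$ of the pairs in $Z_j$ are thus $\theta_j/4$-separated. At such a midpoint $d_K$ equals $d_K(x)/2$. The open balls of radius $\theta_j/8$ about the midpoints are therefore disjoint and lie in the band $\{|d_K-\rho/2|\le\theta_j\}\subset\bar B(0,2\rho)$.

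For $j\ge2$ this band avoids $B(0,3r)$. By \eqref{eq_radial} it meets each ray from $0$ in an interval of length at most $4\theta_j$, so its volume is at most $C\theta_j\rho^{n-1}$. The same bound is trivial for $j\le1$. Comparing volumes gives $|Z_j|\le C2^{j(n-1)}$.

\emph{Proof of (ii).} Let $x\in U$, let $w\in K$ be a nearest point, and let $j\le J$ be the largest index with $(x,w)\in P_j$. Choose $(x',w')\in Z_j$ within $\theta_j/2$ of $(x,w)$, and let $Q$ be its cell. If $j<J$, then $\|x-w\|<\rho-\theta_j/2$. Hence $\|x-w'\|\le\rho$ and $x\in Q$. If $j=J$, then \eqref{eq_mono} gives
\[
\|x-w'\|^2\le\rho^2+2\|x-x'\|\,\|w-w'\|\le\rho^2+\theta_J^2/4,
\]
so $\|x-w'\|\le\rho+\eta$. The projection of $x$ on $\bar B(w',\rho)$ is thus within $\eta$ of $x$. It is also within $\theta_J/2$ of $x'$, because the projection is nonexpansive and fixes $x'$. It therefore belongs to $Q$.

\emph{Meshes.} Let $\Sigma=\{d_K=\rho-\theta_J\}$. We have $\rho-\theta_J\ge8r$, while $d_K\le4r$ on $\bar B(0,3r)$. By \eqref{eq_radial}, the ray in direction $u$ meets $\Sigma$ at exactly one point $t(u)u$, and $3r\le t(u)\le2\rho$. Moreover,
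\begin{align*}
|t(u)-t(u')|&\le2\,|d_K(t(u)u')-d_K(t(u')u')|\\
&=2\,|d_K(t(u)u')-d_K(t(u)u)|\le4\rho\|u-u'\|.
\end{align*}
Radial projection is therefore a $C$-Lipschitz map from the boundary of $[-1,1]^n$ onto $\Sigma$. Take as meshes the images of the regular grids of order $k=\lceil C/\theta_J\rceil$ on the $2n$ faces. Then $k\le C\eta^{-1/2}$, and the edges have length at most $C/k$. If the constant in $k$ is large enough, every edge has length at most $\theta_J$ and every point of $\Sigma$ is within $\theta_J$ of a node. Since $d_K$ is $1$-Lipschitz, a segment of length at most $\theta_J$ that starts on $\Sigma$ lies in $U$. In particular, the edges lie in $U$.

\emph{Proof of (iii).} Let $y$ belong to a cell of $\Q_j$, so that $\rho-3\theta_j/2\le d_K(y)\le\rho$. Join $y$ to $\Sigma$ along a ray from $0$ through $y$, and then join that point to a nearest node. The first segment lies in $U$ because $U$ is star shaped. If $\|y\|\ge3r$, its length is at most $3\theta_j$ by \eqref{eq_radial}. Otherwise $d_K(y)\le4r\le\rho/4$, which forces $\theta_j\ge\rho/2$, and its length is at most $2\rho\le4\theta_j$. The second segment lies in $U$ and has length at most $\theta_J$.\hfill$\square$

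\end{document}
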